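# Exact penalties under gossip: sharp gains for matrix-valued distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A penalty that dominates $cL$ times the distance to the feasible set is exact for $L$-Lipschitz objectives whenever $c>1$. In this paper, we ask which gain $c$ makes the penalty exact for the gossip algorithm applied to it, in the sense that every agent is feasible at every fixed-step equilibrium. We consider convex objectives, fixed convex penalties, a common convex feasible set, and symmetric weights. For positive definite weights, gains close to 1 fail on every connected graph that is not complete. We then determine the worst-case gain over networks with at most $N$ agents, self-weights at least $1-\kappa$, and least eigenvalue at least a fixed $\omega\in(0,1/2)$. For $\kappa<1/2$, its supremum over $N$ is exactly $1+\kappa/\sqrt{1-2\kappa}$. For $\kappa=1/2$, it has order $\sqrt{\ln N}$. For $\kappa>1/2$, it is $N^{\alpha+o(1)}$ with an explicit $\alpha\in(0,1/2)$. The lower bounds already hold for $2\times2$ matrix variables, and they persist for arbitrarily small steps.

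**Key words:** Distributed optimization; Matrix-valued optimization; Exact penalty; Gossip model; Phase transition

## 1 Introduction

### 1.1 Distributed optimization

In distributed optimization, $N$ agents minimize a sum of private objectives by exchanging information with their neighbors. Xia et al. (2023) studied the matrix-valued problem

$$\min\ \sum_{i=1}^N f_i(X)\quad\text{s.t. } X\in S\subset\mathbb R^{n\times m},\tag{1}$$

where each $f_i$ is an expectation and $S$ is described by an inequality and an equality. Their method has two parts. Each agent first adds a penalty $\pi_i$ to its objective. The agents then alternate a stochastic subgradient step with a gossip step. The rule for the penalty gains does not involve the gossip weights. This paper examines whether it should.

### 1.2 Constraints and penalty methods

Let $d_S$ be the distance to $S$. The exactness of $cLd_S$ for an $L$-Lipschitz objective and $c>1$ is classical (Clarke, 1983). Zhou et al. (2019) used distance penalties in continuous-time distributed optimization. Xia et al. (2023) introduced a selection principle, which requires the penalized objective at a point to be at least the objective at its projection onto $S$. The gain condition in their Theorem 2, multiplied by $d_S$, reads $\pi_i\ge Ld_S$. Li et al. (2020) bounded the gain of an exact penalty for the consensus constraint. These exactness results concern problems whose solutions are at consensus.

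Towfic and Sayed (2014) analyzed penalties under constant-step gossip. Their penalties are smooth and inexact, so feasibility is obtained only in a limit.

### 1.3 Gossip model

A gradient step followed by averaging is known as the adapt-then-combine scheme. With a positive step, its equilibria are generally not at consensus (Yuan et al., 2019). Versini et al. (2026) gave first-order expansions of these equilibria for smooth, strongly convex, unconstrained problems.

When agents are coupled by a graph Laplacian, projecting every state onto $S$ does not increase the coupling energy. This argument underlies the convex hull property of Diening et al. (2013), and it shows that any $c>1$ remains sufficient for such couplings. The adapt-then-combine scheme with weight matrix $W$, however, couples the agents through $W^{-1}-I$, which is usually not a Laplacian. We know of no earlier result on the gain required in this case.

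### 1.4 Goal and contributions

Let $\Gamma(W)$ be the threshold gain above which all equilibria are feasible (see Definition 2). For $\kappa\in(0,1]$ and $\omega\in(0,1/2)$, let $\Gamma_N(\kappa,\omega)$ be the supremum of $\Gamma(W)$ over symmetric stochastic matrices of order at most $N$ that satisfy

$$W_{ii}\ge1-\kappa\ \text{ for all } i,\qquad W\succeq\omega I.\tag{2}$$

For $w\in(\omega,1/2]$, define $\beta(w),\eta(w)>0$ by

$$\cosh\beta(w)=\frac{1-w}{w-\omega},\qquad \cosh\eta(w)=\frac{w}{w-\omega}.$$

For $\kappa>1/2$, put

$$\alpha=\sup\left\{\frac12\Big(1-\frac{\eta(w)}{\beta(w)}\Big):\ \omega<w\le\frac12,\ w\ge1-\kappa\right\}.\tag{3}$$

The ratio $\eta/\beta$ is continuous and positive, is less than 1 for $w<1/2$, and tends to 1 as $w\downarrow\omega$. Hence $0<\alpha<1/2$.

Under Assumption 1 below, our contributions are as follows:

1. For $W\succ0$, we prove that $\Gamma(W)=1$ if and only if $W^{-1}$ has no positive off-diagonal entry. This condition fails on every connected graph that is not complete (see Theorem 1).

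2. For $\kappa<1/2$, we prove that $\sup_N\Gamma_N(\kappa,\omega)=1+\kappa/\sqrt{1-2\kappa}$. This gives an optimal gain rule that needs neither the graph nor its size (see Theorem 2).

3. For fixed $\omega$, we prove that $\Gamma_N(1/2,\omega)$ has order $\sqrt{\ln N}$, and that $\Gamma_N(\kappa,\omega)=N^{\alpha+o(1)}$ for $\kappa>1/2$ (see Theorems 3 and 4).

4. We show that gains below these lower bounds can leave a single problem instance with no feasible equilibrium at any step size (see Corollary 1).

## 2 Preliminaries

### 2.1 Notations

As in Xia et al. (2023), a matrix variable has $n,m\ge2$. We write $\langle X,Y\rangle=\mathrm{tr}(X^{\mathrm T}Y)$, and $\|\cdot\|$ is the Frobenius norm. The spaces $\mathbb R$ and $\mathbb R^3$ are identified isometrically with subspaces of $\mathbb R^{n\times m}$. For a closed convex set $S$, $P_S$ is the projection onto $S$ and $\mathcal N_S(X)$ is the normal cone at $X$.

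Bold letters denote tuples $\mathbf X=(X_1,\dots,X_N)$, with the summed inner product, and $(W\mathbf X)_i=\sum_jW_{ij}X_j$. A *gossip matrix* is a symmetric nonnegative matrix whose rows sum to 1. It does not increase the norm $\|\cdot\|_p$ of $\mathbb R^N$ for any $p\ge1$.

We write $Q(x,y,z)=(-y,x,-z)$, an isometry of $\mathbb R^3$ with $Q^4=I$. The gossip matrix of the four-cycle with edge weights $1/2$ is denoted by $A_4$. The symbol $\asymp$ means equality up to positive constant factors.

### 2.2 A weighted inequality

For a tuple $\mathbf G$ and $p>2$, put $a_i=\|G_i\|$ and

$$\mathcal E_p=\sum_i a_i^{p-2}\langle G_i,(W\mathbf G)_i\rangle .$$

The next lemma compares $\mathcal E_p$ with the quadratic form of the tuple $(a_i^{p/2-1}G_i)_i$. This device comes from the Stroock–Varopoulos inequality (Stroock, 1984; Varopoulos, 1985). Here it is applied at the bottom of the spectrum of $W$, and the diagonal of $W$ is taken into account.

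**Lemma 1** Let $W$ be a gossip matrix satisfying (2), and let $p>2$.

(1) If $\kappa=1/2$, then $\mathcal E_p\ge(2\omega/p)\|a\|_p^p$.

(2) If $\kappa>1/2$ and $p<1/\alpha$, then $\mathcal E_p\ge c_p\|a\|_p^p$, where $c_p>0$ depends only on $p,\kappa,\omega$.

**Proof** Assume $\|a\|_p=1$ and put $s=1-2/p$. All sums below run over ordered pairs with $a_ia_j>0$. Define

$$\tau_{ij}=\frac p2\ln\frac{a_i}{a_j},\qquad \mu^\pm_{ij}=\frac12W_{ij}(a_ia_j)^{p/2}\Big(1\pm\frac{\langle G_i,G_j\rangle}{a_ia_j}\Big)\ge0,$$

and let $x=\sum\mu^+_{ij}$ and $y=\sum\mu^-_{ij}$.

The diagonal terms give $x\ge1-\kappa$. With $U_i=a_i^{p/2-1}G_i$, we have $x-y=\langle\mathbf U,W\mathbf U\rangle\ge\omega$. Moreover,

$$\sum(\mu^+_{ij}+\mu^-_{ij})\cosh\tau_{ij}=\sum W_{ij}\frac{a_i^p+a_j^p}2\le1,$$

so $y\le\sum\mu^-_{ij}\cosh\tau_{ij}\le1-x$. Symmetrizing in $i$ and $j$ gives

$$\mathcal E_p=\sum(\mu_{ij}^+-\mu_{ij}^-)\cosh(s\tau_{ij})\ge x-\sum\mu^-_{ij}\cosh(s\tau_{ij}).\tag{4}$$

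For statement (1), use $\cosh(s\tau)\le1-s+s\cosh\tau$ to obtain

$$\mathcal E_p\ge x-(1-s)(x-\omega)-s(1-x)=(1-s)\omega+s(2x-1)\ge2\omega/p .$$

For statement (2), let $\varphi(z)=\cosh(s\operatorname{arcosh}z)$ for $z\ge1$. Its derivative at $z=\cosh\tau$ is $s\sinh(s\tau)/\sinh\tau$, so $\varphi$ is increasing and concave. In addition, $\varphi(z)/z$ is decreasing, and $\varphi(z)\le z^s$ by the log-convexity of $\cosh$. Put $v=\min\{x-\omega,1-x\}$, so that $y\le v$. Jensen's inequality in (4) yields

$$\mathcal E_p\ge\Psi(x):=x-v\,\varphi\Big(\frac{1-x}{v}\Big),$$

where the last term is 0 when $v=0$.

The function $\Psi$ is continuous on $[\max\{\omega,1-\kappa\},1]$, and we check that it is positive there. For $x>1/2$, we have $\Psi(x)\ge2x-1$. At $x=\omega$, we have $\Psi(x)=\omega$. For the remaining $x\in(\omega,1/2]$,

$$\Psi(x)=(x-\omega)\big(\cosh\eta(x)-\cosh(s\beta(x))\big)>0,$$

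because $s<1-2\alpha\le\eta(x)/\beta(x)$. Take $c_p=\min\Psi$. ∎

### 2.3 Layered networks

Our worst-case networks imitate regular trees with a noninteger branching number. They are suggested by the dependence on $p$ of the $\ell^p$ spectrum of a tree (Figà-Talamanca and Nebbia, 1991).

Fix $b=e^{2\beta}>1$ and a depth $K\ge1$. Let $q_{-1}=0$, $q_0=1$, and $q_k=\lceil bq_{k-1}\rceil$ for $k\ge1$. Layer $k\in\{0,\dots,K\}$ contains $N_k=q_{k-1}+q_k$ agents. The only agent in layer 0 is called the root. With constants depending only on $b$,

$$N_k\asymp b^k,\qquad \bar N_k:=N_0+\dots+N_k\asymp b^k.$$

For $k\ge1$, the ratio $b_k=q_k/q_{k-1}$ lies in $[b,b+b^{1-k}]$.

Let $B$ be the symmetric matrix with entry $q_k/(N_kN_{k+1})$ between each agent of layer $k$ and each agent of layer $k+1$, and with zeros elsewhere. An agent in layer $k$ gives total weight $q_{k-1}/N_k$ to layer $k-1$. If $k<K$, it gives total weight $q_k/N_k$ to layer $k+1$. Let $\Delta$ be diagonal, equal to $q_K/N_K$ on layer $K$ and to zero elsewhere. Then $B+\Delta$ is a gossip matrix.

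**Lemma 2** The spectral norm of $B$ is at most $1/\cosh\beta$.

**Proof** Let $\bar x_k$ be the mean of a vector $x$ on layer $k$. Then

$$|x^{\mathrm T}Bx|\le\sum_{k<K}2q_k|\bar x_k\bar x_{k+1}|\le\sum_k\big(q_kb^{-1/2}+q_{k-1}b^{1/2}\big)\bar x_k^2\le\frac{2\sqrt b}{1+b}\sum_kN_k\bar x_k^2,$$

where the last step uses $q_k\ge bq_{k-1}$. Finally, $\sum_kN_k\bar x_k^2\le\|x\|_2^2$ and $2\sqrt b/(1+b)=1/\cosh\beta$. ∎

## 3 Problem formulation

**Assumption 1** (1) $S$ is nonempty, closed, and convex. (2) Each $f_i$ is convex and $L$-Lipschitz continuous. (3) Each $\pi_i$ is finite and convex, vanishes on $S$, and satisfies $\pi_i\ge cLd_S$. The number $c>0$ is called the gain.

For a gossip matrix $A$, the two updates in Algorithm 1 of Xia et al. (2023) take the form

$$Y_i=X_i-\zeta G_i,\qquad X_i^+=Y_i+\kappa\sum_jA_{ij}(Y_j-Y_i),$$

where $G_i$ is a sampled subgradient of the penalized objective. The mean update is therefore

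$$\mathbf X^+=W(\mathbf X-\zeta\mathbf G),\qquad G_i\in\partial f_i(X_i)+\partial\pi_i(X_i),\tag{5}$$

with $W=(1-\kappa)I+\kappa A$. The matrices of this form are exactly the gossip matrices with $W_{ii}\ge1-\kappa$ for all $i$.

**Definition 1** (Equilibrium) A tuple $\mathbf X$ is an equilibrium at step $\zeta>0$ if $\mathbf X^+=\mathbf X$ for some choice of $\mathbf G$ in (5). It is feasible if $\mathbf X\in S^N$.

**Definition 2** (Safe gain) A gain $c$ is safe for $W$ if every equilibrium is feasible, for all $L,\zeta>0$ and all data satisfying Assumption 1. We write $\Gamma(W)$ for the infimum of the safe gains, with $\inf\emptyset=\infty$.

Any gain larger than a safe gain is safe. Dividing the variables by $\zeta L$ and the functions by $\zeta L^2$ preserves $c$, so we take $\zeta=L=1$ unless stated otherwise.

Two restrictions should be noted. First, our penalties are fixed functions, whereas Xia et al. (2023) also allow the gains to be chosen anew at each iterate. Second, safety is a property of equilibria. It does not assert that the nonsmooth iteration converges, and its failure does not exclude convergence under vanishing steps.

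## 4 Main results

In Section 4.1, we express $\Gamma(W)$ through Lagrange multipliers and decide when the classical gain suffices. Sections 4.2–4.4 treat the three ranges of $\kappa$. Section 4.5 addresses small steps.

### 4.1 Selection of penalty gains on a given network

Let $W\succ0$ and $M=W^{-1}-I$. Then $M\succeq0$ and $M\mathbf 1=0$.

A *configuration* consists of a compact convex set $S$ and tuples $\mathbf X,\mathbf D,\mathbf H$ such that

$$X_i\in S,\qquad\|D_i\|\le1,\qquad H_i\in\mathcal N_S(X_i),\qquad \mathbf G:=\mathbf D+\mathbf H=-M\mathbf X.$$

Equivalently, $\|D_i\|\le 1$, the tuple $\mathbf X$ minimizes

$$\Phi(\mathbf X)=\langle\mathbf D,\mathbf X\rangle+\tfrac12\langle\mathbf X,M\mathbf X\rangle$$

over $S^N$, and $\mathbf H=-\nabla\Phi(\mathbf X)$. In a configuration, $W\mathbf G=W\mathbf X-\mathbf X$ and $(W\mathbf X)_i\in S$. Hence

$$\langle H_i,(W\mathbf G)_i\rangle\le0,\qquad\langle G_i,(W\mathbf G)_i\rangle\le\|(W\mathbf G)_i\|.\tag{6}$$

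Suppose that $W\succ0$ is a convex combination of $I$ and $B+\Delta$, and that $\mathbf D$ is constant on layers. Averaging a minimizer of $\Phi$ over permutations within layers then gives a configuration that is constant on layers.

**Lemma 3** For a gossip matrix $W\succ0$, $\Gamma(W)$ equals the supremum $\Lambda$ of $\max_i\|H_i\|$ over all configurations. Moreover, $\Lambda\ge1$.

**Proof** Taking $S=\{0\}$ and $H_i=-D_i$ of norm 1 shows that $\Lambda\ge1$.

Let $c>\Lambda$, and let $\mathbf X^\circ$ be an equilibrium with objective subgradients $\mathbf D$. The equilibrium equation is $M\mathbf X^\circ+\mathbf G=0$, so $\mathbf X^\circ$ minimizes $\Phi+\sum_i\pi_i$. Take a configuration $(\mathbf X,\mathbf D,\mathbf H)$ on the compact set $\mathrm{conv}\{P_SX_1^\circ,\dots,P_SX_N^\circ\}\subset S$. Convexity and $\langle H_i,P_SX_i^\circ-X_i\rangle\le0$ give

$$\Phi(\mathbf X^\circ)\ge\Phi(\mathbf X)-\langle\mathbf H,\mathbf X^\circ-\mathbf X\rangle\ge\Phi(\mathbf X)-\Lambda\sum_id_S(X_i^\circ).$$

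The minimality of $\mathbf X^\circ$ gives $\Phi(\mathbf X)\ge\Phi(\mathbf X^\circ)+c\sum_id_S(X_i^\circ)$. Thus $\mathbf X^\circ$ is feasible, and $c$ is safe.

Next, let $1<c<\Lambda$, and take a configuration with $\max_i\|H_i\|>c$. Set $f_i=\langle D_i,\cdot\rangle$ and $\pi_i=cd_S$. The function $\Phi+\sum_i\pi_i$ is coercive, and any minimizer $\mathbf X^\circ$ is an equilibrium. If $\mathbf X^\circ$ were feasible, it would minimize $\Phi$ over $S^N$. A convex quadratic has the same gradient at all its minimizers over a convex set. We would then have $H_i\in c\,\partial d_S(X_i^\circ)$ for every $i$, which contradicts $\max_i\|H_i\|>c$.

Finally, no $c<1$ is safe. Indeed, for $S=\{0\}$, $f_i=\|\cdot-E\|$ with $E\ne0$, and $\pi_i=c\|\cdot\|$, the tuple $(E,\dots,E)$ is an equilibrium. ∎

**Theorem 1** Let $W$ be a gossip matrix.

(1) If $W\succ0$, then $\Gamma(W)=1$ if and only if $(W^{-1})_{ij}\le0$ for all $i\ne j$.

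(2) If $W\succ0$ and its graph is connected but not complete, then $\Gamma(W)>1$.

(3) If $W$ has a negative eigenvalue, then $\Gamma(W)=\infty$.

**Proof** For statement (1), suppose first that $M_{ij}\le0$ for all $i\ne j$. In any configuration, $G_i=\sum_{j\ne i}|M_{ij}|(X_j-X_i)$. Thus $\langle H_i,D_i+H_i\rangle\le0$, which gives $\|H_i\|\le1$.

Suppose instead that $M_{ij}>0$ for some $i\ne j$. Take $S=[-1,0]$, $X_j=-\varepsilon$, and $X_k=0$ for $k\ne j$. Then $G_k=\varepsilon M_{kj}$ for all $k$. Put $D_i=-1$ and $H_i=1+\varepsilon M_{ij}$. For $k\ne i$, put $D_k=G_k$ and $H_k=0$. For small $\varepsilon>0$, this is a configuration with $H_i>1$.

Statement (2) follows from a standard property of inverse M-matrices (Johnson, 1982). If $W^{-1}=\sigma I-R$ with $R$ entrywise nonnegative, then the rows of $R$ sum to $\sigma-1$, and $W=\sum_{t\ge0}R^t/\sigma^{t+1}$. The relation $W_{ij}>0$ is therefore transitive. A connected graph with this property is complete.

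For statement (3), let $W\mathbf X=-\mu\mathbf X$ with $\mu>0$ and $\mathbf X\ne0$. Put $\mathbf G=(1+1/\mu)\mathbf X$, so that $\mathbf X=W(\mathbf X-\mathbf G)$. Given $c$, scale $\mathbf X$ until every nonzero $G_i$ has norm at least $c$. Then $\mathbf X$ is an infeasible equilibrium for $S=\{0\}$, $f_i=0$, and $\pi_i=\max\{c,\|G_i\|\}\,\|\cdot\|$. ∎

### 4.2 The sharp gain for κ < 1/2

**Theorem 2** Let $0<\kappa<1/2$. Every gossip matrix with $W_{ii}\ge1-\kappa$ for all $i$ satisfies

$$\Gamma(W)\le1+\frac{\kappa}{\sqrt{1-2\kappa}}.$$

For every $\omega\in(0,1/2)$, $\Gamma_N(\kappa,\omega)$ converges to this bound as $N\to\infty$.

**Proof** Write $W=(1-\kappa)(I+\theta A)$, where $A$ is a gossip matrix and $\theta=\kappa/(1-\kappa)<1$. Then $W\succ0$, and the claimed constant equals $1+\theta/\sqrt{1-\theta^2}$.

*Step 1: the upper bound.* In a configuration, put $\mathbf J=\mathbf G+\theta A\mathbf G$. By (6),

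$$\theta^2\|(A\mathbf G)_i\|^2=\|J_i-G_i\|^2\ge\|G_i\|^2+\|J_i\|^2-2\|J_i\|\ge\|G_i\|^2-1.$$

Taking maxima over $i$ gives

$$\max_i\|G_i\|\le(1-\theta^2)^{-1/2}.\tag{7}$$

Also by (6), $\langle H_i,D_i+H_i+\theta(A\mathbf G)_i\rangle\le0$. Hence $\|H_i\|\le1+\theta/\sqrt{1-\theta^2}$, and Lemma 3 applies.

*Step 2: a tetrahedron.* For $r>0$, define $h>0$ by $h^2=\theta(1-\theta)r^2/(2(1+\theta^2))$. For $k\in\mathbb Z$, put

$$V_k=Q^k(r,0,h),\qquad u_k=\theta\,Q^k\Big(\frac{r(1-\theta)}{1+\theta^2},\ \frac{r(1+\theta)}{1+\theta^2},\ \frac{2h}{1-\theta}\Big).$$

Let $v_k=V_k-V_{k-1}$, $\ell=\|v_k\|$, and $S=\mathrm{conv}\{V_0,V_1,V_2,V_3\}$. Direct substitution gives

$$u_k=\theta(v_k-u_{k-1}),\qquad \big(\langle u_0,V_j\rangle\big)_{j=0}^3=\frac{\theta r^2}{1+\theta^2}\,(1,\ 1,\ 2\theta-1,\ -2\theta-1).\tag{8}$$

Thus $\langle u_{k-1},\cdot\rangle$ is maximized over $S$ exactly on the edge $[V_{k-1},V_k]$. In particular, $u_{k-1}\perp v_k$, so (8) gives $\|u_k\|=\theta\ell/\sqrt{1-\theta^2}$.

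For all sufficiently small $\varepsilon>0$, independently of $r$, the vertex $V_k$ is the only maximizer of $\langle u_{k-1}+\varepsilon v_k,\cdot\rangle$ over $S$. Fix such an $\varepsilon$, and choose $r$ so that $\theta\ell=1/(1+\varepsilon)$.

*Step 3: an attracting cycle.* Define

$$T_k(Z)=(1+\theta)P_S\big(Z+(1+\varepsilon)v_k\big)-\theta Z,\qquad Y_k^*=V_k+u_k.$$

Each $T_k$ is nonexpansive, since $(1+\theta)P_S-\theta I$ is a convex combination of $I$ and $2P_S-I$. Note that

$$Y_{k-1}^*+(1+\varepsilon)v_k=V_k+(u_{k-1}+\varepsilon v_k).$$

By Step 2, there is $\delta>0$ such that the projection in $T_k(Z)$ equals $V_k$ whenever $\|Z-Y_{k-1}^*\|\le\delta$. On this ball, (8) gives $T_k(Z)=Y_k^*-\theta(Z-Y_{k-1}^*)$. Following the segment from $Y_{k-1}^*$ to an arbitrary $Z$, we obtain

$$\|T_k(Z)-Y_k^*\|\le\sigma-(1-\theta)\min\{\sigma,\delta\},\qquad\sigma=\|Z-Y_{k-1}^*\|.\tag{9}$$

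*Step 4: a symmetric network that follows the cycle.* Take $A=B+\Delta$. By Lemma 2, condition (2) holds for large $b$. Assign $D=-v_{-k}/\ell$ to layer $k\ge1$, and $D=-u_{-1}/\|u_{-1}\|$ to the root. Take a configuration on $S$ that is constant on layers, and index it by layers.

Put $\mathbf Y=\mathbf X-\mathbf G$ and $\mathbf Z=A\mathbf Y$. The identity $\mathbf X=W\mathbf Y$ gives $G_k=\theta(Z_k-X_k)$. Consequently,

$$H_k=\theta(Z_k-D_k/\theta-X_k),\qquad X_k=P_S(Z_k-D_k/\theta),$$

and $Y_k=T_{-k}(Z_k)$ for $k\ge1$.

By (7), all $Y_k$ and $Y_k^*$ lie in a set whose diameter $C$ is independent of $b$ and $K$. Hence $\|Z_k-Y_{k+1}\|\le C/(1+b)$ for $1\le k<K$. Let $\sigma_k=\|Y_k-Y_{-k}^*\|$. Then $\sigma_K\le C$, and (9) yields

$$\sigma_k\le\sigma_{k+1}-(1-\theta)\min\{\sigma_{k+1},\delta\}+\frac C{1+b}.$$

Given $\varepsilon'\in(0,\delta)$, enlarge $b$ so that $C/(1+b)\le(1-\theta)\varepsilon'/2$. Then

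$$\sigma_k\le\max\{\varepsilon',\ \sigma_{k+1}-(1-\theta)\varepsilon'/2\},$$

so $\sigma_1\le\varepsilon'$ for large $K$. At the root, $Z_0=Y_1$. Since $u_{-1}\in\mathcal N_S(V_{-1})$,

$$\|H_0\|=\theta\,d_S\Big(Y_1+\frac{u_{-1}}{\theta\|u_{-1}\|}\Big)\ge1+\frac{\theta}{(1+\varepsilon)\sqrt{1-\theta^2}}-\theta\varepsilon'.$$

Both $\varepsilon$ and $\varepsilon'$ can be arbitrarily small, and $\Gamma_N$ is nondecreasing in $N$. This proves the limit. ∎

**Remark 1** (Role of the dimension) For scalar variables, Step 1 improves to $\max_i|G_i|\le1$. Otherwise, at a maximizing index, both $H_i$ and $J_i$ would have the sign of $G_i$, contrary to (6). Every gain above $1+\theta=1/(1-\kappa)$ is then safe, and this number is less than 2. Thus the blow-up as $\kappa\uparrow1/2$ does not occur for scalars, although it occurs for $2\times2$ matrices.

### 4.3 The critical case κ = 1/2

This case corresponds to the lazy weights $W=(I+A)/2$.

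**Theorem 3** Fix $\omega\in(0,1/2)$. Then

$$\Big(\frac18-o(1)\Big)\sqrt{\frac{(1-2\omega)\ln N}{\omega}}\ \le\ \Gamma_N(1/2,\omega)\ \le\ 1+\sqrt{\frac{e(1+\ln N)}{\omega}}.$$

The lower bound holds as $N\to\infty$, and the upper bound holds for all $N\ge2$.

**Proof** For the upper bound, take a configuration and put $a_i=\|G_i\|$, $\mathbf J=W\mathbf G$, and $A=2W-I$. Since $A$ is a gossip matrix, Hölder's inequality gives

$$\sum_ia_i^{p-2}\|2J_i-G_i\|^2\le\|a\|_p^{p-2}\|Aa\|_p^2\le\|a\|_p^p.$$

Expanding the square shows that $\sum_ia_i^{p-2}\|J_i\|^2\le\mathcal E_p$. By (6) and the Cauchy–Schwarz inequality,

$$\mathcal E_p\le\sum_ia_i^{p-2}\|J_i\|\le\Big(\mathcal E_p\sum_ia_i^{p-2}\Big)^{1/2}.$$

Together with statement (1) of Lemma 1, this gives

$$\frac{2\omega}p\|a\|_p^p\le\mathcal E_p\le\sum_ia_i^{p-2}\le N^{2/p}\|a\|_p^{p-2}.$$

Choose $p=2(1+\ln N)$, so that $N^{2/p}\le e$. The upper bound follows from $\|H_i\|\le1+\|a\|_p$ and Lemma 3.

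For the lower bound, take the layered network with $1/\cosh\beta=1-2\omega$, and replace each agent by four:

$$A=B\otimes A_4+\Delta\otimes\tfrac14\mathbf 1\mathbf 1^{\mathrm T},\qquad W=(I+A)/2.$$

The second summand of $A$ is positive semidefinite, so Lemma 2 gives $W\succeq\omega I$. Put

$$y=(I-B)^{-1}\mathbf 1,\qquad u=2y-\mathbf 1\ge\mathbf 1,\qquad h=\big(8\max_iu_i\big)^{-1/2}.$$

For agent $(i,j)$, where $j\in\{0,1,2,3\}$, define

$$X_{ij}=Q^j(\tfrac12,0,h),\qquad D_{ij}=Q^j(-1,0,0),\qquad H_{ij}=Q^j(\tfrac12,0,-hu_i).$$

Let $S$ be the convex hull of the four states.

The matrix $A$ annihilates the first two coordinates of these tuples. It acts as $-B$ on the amplitudes of the third coordinate, whose sign alternates with $j$. Since $(I-B)u=(I+B)\mathbf 1$, we obtain $(I+A)\mathbf G=(A-I)\mathbf X$, that is, $\mathbf G=-M\mathbf X$. For $j'\ne j$, the product $\langle H_{ij},X_{ij'}-X_{ij}\rangle$ equals either $-1/2$ or $-1/4+2h^2u_i\le0$. Thus we have a configuration, and

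$$\max_{i,j}\|H_{ij}\|^2=\frac14+\frac18\max_iu_i\ge\frac14\max_iy_i.$$

The vector $y$ is constant on layers, so we index it by layers and set $y_{K+1}=0$. Summing $(I-B)y=\mathbf 1$ over layers $0,\dots,k$ gives $q_k(y_k-y_{k+1})=\bar N_k$. Therefore

$$y_0\ge\sum_{k=0}^K\frac{\bar N_k}{N_k}\ge\frac{(K+1)^2}{\sum_kN_k/\bar N_k}\ge\frac{(K+1)^2}{1+\ln\bar N_K}.$$

The largest $K$ with $4\bar N_K\le N$ is $(\ln N)/(2\beta)+O(1)$. Hence $\Gamma_N\ge(1-o(1))\sqrt{\ln N}/(4\beta)$. Finally, $\beta^2\le2(\cosh\beta-1)=4\omega/(1-2\omega)$. ∎

### 4.4 Polynomial growth for κ > 1/2

**Theorem 4** Fix $\kappa\in(1/2,1]$ and $\omega\in(0,1/2)$, and let $\alpha$ be given by (3). Then $\Gamma_N(\kappa,\omega)=N^{\alpha+o(1)}$ as $N\to\infty$.

**Proof** Let $2<p<1/\alpha$. For any configuration, statement (2) of Lemma 1, inequality (6), and Hölder's inequality give

$$c_p\|a\|_p^p\le\mathcal E_p\le\sum_ia_i^{p-2}(Wa)_i\le\|a\|_{p-1}^{p-1}\le N^{1/p}\|a\|_p^{p-1}.$$

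Thus $\Gamma_N\le1+N^{1/p}/c_p$, which proves the upper bound.

For the lower bound, fix $w\in(\omega,1/2)$ with $w\ge1-\kappa$. Put

$$\beta=\beta(w),\qquad\eta=\eta(w),\qquad b=e^{2\beta},\qquad\theta=\frac{1-w}w=\frac{\cosh\beta}{\cosh\eta}.$$

By Lemma 2, $W=wI+(1-w)(B+\Delta)$ satisfies (2). All constants below are independent of $K$.

*Step 1: the root column of $W^{-1}$.* This column, denoted by $z$, is constant on layers, and $1\le z_0\le1/\omega$. With $z_{K+1}:=z_K$, its layer values satisfy

$$(1+b_k)z_k+\theta(z_{k-1}+b_kz_{k+1})=0,\qquad1\le k\le K.$$

Define

$$\psi(b',t)=\frac{\theta}{1+b'(1-\theta t)},\qquad t_*=e^{-\beta-\eta}.$$

Then $\psi(b,t_*)=t_*$ and $\theta t_*<1$. On $[b,b+1]\times[-1,t_*]$, the function $\psi$ decreases in $b'$, increases in $t$, and takes its values in a compact subset of $(0,t_*]$. Backward induction therefore gives $z_k=-t_kz_{k-1}$, where $t_{K+1}=-1$ and $t_k=\psi(b_k,t_{k+1})$.

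On the same rectangle, $|\partial_{b'}\psi|\le\theta(1+\theta)$ and $\partial_t\psi(b,t)=b\,\psi(b,t)^2\le e^{-2\eta}$. Hence

$$0\le t_*-t_k\le e^{-2\eta}(t_*-t_{k+1})+\theta(1+\theta)b^{1-k}.$$

It follows that $\sum_{k=1}^K(t_*-t_k)$ is bounded. Since the $t_k$ with $k\le K$ are bounded away from zero, $t_1\cdots t_k\asymp t_*^k$. Consequently,

$$N_k|z_k|\asymp e^{(\beta-\eta)k},\qquad0\le k\le K.\tag{10}$$

As $\beta>\eta$, there is a constant $k_0$ such that the last $k_0$ layers carry at least three quarters of $\|z\|_1=\sum_kN_k|z_k|$.

*Step 2: a configuration.* Take $S=[-\delta,\delta]$, $D_k=\operatorname{sign}z_k$, and a configuration that is constant on layers. The spectral norm of $M$ is at most $1/\omega$, so $N_kG_k^2\le\delta^2\bar N_K/\omega^2$.

Choose the constant $\delta>0$ so small that $|G_k|<1$ on the last $k_0$ layers. On these layers, $H_k=G_k-D_k$ is nonzero and has the sign of $-D_k$. This forces $X_k=-\delta\operatorname{sign}z_k$. At the root, we obtain

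$$G_0=X_0-\sum_kN_kz_kX_k\ge-\delta+\frac\delta2\|z\|_1.$$

By (10) and Lemma 3, for large $K$, $\Gamma(W)$ is at least a positive constant times

$$e^{(\beta-\eta)K}\asymp\bar N_K^{(1-\eta/\beta)/2}.$$

The largest $K$ with $\bar N_K\le N$ satisfies $\bar N_K\asymp N$. Taking the supremum of the exponent over $w$ completes the proof. ∎

### 4.5 Persistence for small steps

Rescaling the preceding examples to a smaller step also shrinks their feasible sets. The next result removes this dependence. It applies to all configurations constructed in Theorems 1–4.

**Corollary 1** Let $W\succ0$ have a configuration in $\mathbb R^3$ with $\max_i\|H_i\|>c$. Then there are a closed convex cone $\tilde S\subset\mathbb R^{n\times m}$, a number $L>0$, and linear $L$-Lipschitz objectives with the following properties. Problem (1) on $\tilde S$ has a solution, but update (5) with $\pi_i=cLd_{\tilde S}$ has no feasible equilibrium at any step $\zeta>0$.

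**Proof** Since $nm\ge4$, there is a matrix $E$ of norm 1 orthogonal to $\mathbb R^3$. For $R>0$, let $\tilde S$ be the cone generated by $S+RE$, and put

$$\tilde X_i=X_i+RE,\qquad\tilde H_i=H_i-\frac{\langle H_i,X_i\rangle}RE,\qquad\tilde D_i=D_i+\frac{\langle H_i,X_i\rangle}RE.$$

Then $\tilde{\mathbf D}+\tilde{\mathbf H}=-M\tilde{\mathbf X}$. The function $\langle\tilde H_i,\cdot\rangle$ is nonpositive on $\tilde S$ and vanishes at $\tilde X_i$. Thus $\tilde{\mathbf X}$ minimizes the corresponding quadratic $\tilde\Phi$ over $\tilde S^N$.

Set $f_i=\langle\tilde D_i,\cdot\rangle$ and $L=\max\{1,\max_i\|\tilde D_i\|\}$. Since $\sum_i\tilde D_i=-\sum_i\tilde H_i$, the origin solves (1). For large $R$, we have $cL<\max_i\|\tilde H_i\|$.

If $\mathbf X^\circ$ were a feasible equilibrium at step $\zeta$, then by homogeneity $\mathbf X^\circ/\zeta$ would be one at step 1. It would minimize $\tilde\Phi$ over $\tilde S^N$. As in Lemma 3, this would imply $\|\tilde H_i\|\le cL$ for all $i$, a contradiction. ∎

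**Remark 2** (Order of the updates) The equilibria of $\mathbf X^+=W\mathbf X-\zeta\mathbf G$ are governed by $M=I-W$ (Yuan et al., 2016). The proofs of Lemma 3 and of statement (1) of Theorem 1 apply to this matrix and show that every $c>1$ is safe. The additional gain in Theorems 2–4 is therefore caused by averaging the subgradient step.

Table 1 compares the results with the closest works.

**Table 1 Comparison with related results**

| Reference | Object | Feasibility condition |
|---|---|---|
| Towfic and Sayed (2014) | Constant-step gossip with smooth penalties | In the limit of large gains and small steps |
| Zhou et al. (2019); Xia et al. (2023) | Penalized problem at consensus | Gain set by the Lipschitz constant |
| Versini et al. (2026) | Equilibria of smooth problems | No constraints |
| This study, $\kappa<1/2$ | Equilibria of (5) | Sharp uniform threshold $1+\kappa/\sqrt{1-2\kappa}$ |
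| This study, $\kappa=1/2$ | Equilibria of (5), fixed $\omega$ | Worst-case threshold of order $\sqrt{\ln N}$ |
| This study, $\kappa>1/2$ | Equilibria of (5), fixed $\omega$ | Worst-case threshold $N^{\alpha+o(1)}$ |

## 5 Examples

We give two examples that can be checked by hand.

**Example 1** The first simulation of Xia et al. (2023) uses three agents and $\kappa=0.1$. The off-diagonal entries of $W$ are $0.00969$, $0.02674$, and $0.0028$, and its diagonal entries exceed $0.96$. For distinct $i,j,k$,

$$(W^{-1})_{ij}=\frac{W_{ik}W_{kj}-W_{ij}W_{kk}}{\det W}<0.$$

Hence $\Gamma(W)=1$, and the effect studied here is absent from that network. If any edge is removed and its weight is moved to the diagonal, then Theorems 1 and 2 give $1<\Gamma(W)<1.112$.

**Example 2** We show that an infeasible equilibrium can attract the iterates, however large the gain. Let $W=(I+A_4)/2$, which is positive semidefinite and singular. Fix $c>0$, and for $j\in\{0,1,2,3\}$ put

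$$X_j=Q^j(\tfrac14,0,0),\qquad D_j=Q^j(-\tfrac12,0,0),\qquad H_j=Q^j(\tfrac14,0,-c).$$

Then $\mathbf X=W(\mathbf X-\mathbf D-\mathbf H)$, and $\langle H_j,X_i-X_j\rangle\le-1/16$ for $i\ne j$.

For $t>0$, let $S=\mathrm{conv}\{X_j-tH_j\}_j$ and $l_j(X)=\langle H_j,X-X_j+tH_j\rangle$. For small $t$, we have $l_j\le0$ on $S$, $l_j(X_i)<0$ for $i\ne j$, and $d_S(X_j)=t\|H_j\|>0$. Define

$$\pi_j=\max\{cd_S,l_0,l_1,l_2,l_3\},\qquad f_j(X)=\langle D_j,X\rangle+\tfrac12\sqrt{1+\|X-X_j\|^2}.$$

Assumption 1 holds with $L=1$. Since $\|H_j\|>c$, the penalty coincides with $l_j$ near $X_j$. Thus $\mathbf X$ is an equilibrium at step 1, and all four agents are infeasible.

Near $\mathbf X$, update (5) is smooth, and its Jacobian at $\mathbf X$ is $W/2$. The iterates therefore converge linearly to $\mathbf X$ from an open set of initial states. Started near $\mathbf X$, they also stay infeasible forever under sufficiently small bounded gradient noise. In particular, $\Gamma(W)=\infty$, so the condition $\omega>0$ in Theorem 3 cannot be dropped.

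## 6 Conclusions

We have determined how large a convex penalty must be to keep all fixed-step equilibria of the adapt-then-combine scheme feasible on symmetric networks. The classical threshold holds for a positive definite weight matrix exactly when its inverse is an M-matrix. For gossip rates $\kappa<1/2$, the sharp network-independent factor is $1+\kappa/\sqrt{1-2\kappa}$. With the least eigenvalue bounded below by a fixed $\omega\in(0,1/2)$, the worst-case factor grows like $\sqrt{\ln N}$ at $\kappa=1/2$ and like $N^{\alpha+o(1)}$ above it. Gains that change with the iterate and feasible sets that differ among agents are not covered by this analysis.
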